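# The Worst-Case Optimal Settling Time of Global Learning Control for Strict-Feedback Systems with Nonlinearly Periodic Disturbances and Feedback Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how soon a controller can guarantee a prescribed tracking accuracy for an $n$th-order strict-feedback system whose unknown nonlinearities contain unknown periodic disturbances, when the state is available only after a delay $D>0$. The delay, the periods $T_1,\dots,T_n$ and the constant control gains are known. The input is unconstrained and the delayed measurements are exact. The nonlinearities are Hölder continuous in time and have Lipschitz constant $\mu\bar L(r)$ on the ball of radius $r$. The critical time is
$$T^*=2D+\max_iT_i+\sum_{j=2}^n\max_{i\ge j}T_i\lceil D/T_i\rceil .$$
Suppose $\int^\infty dr/(r\bar L(r))=\infty$. If the uncertainty bound $\mu$ is known, any accuracy is achieved from every initial state by any prescribed time after $T^*$, with bounded signals. Conversely, no deterministic controller can guarantee any accuracy before $T^*-O(\mu^{-1/(n+2)})$. If $\mu$ is unknown, the accuracy is still achieved in finite time. If the integral converges, no controller can rule out finite escape.

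## I. Introduction

Adaptive neural backstepping is a standard approach to tracking control of uncertain strict-feedback systems. Composite learning adds prediction errors to the weight updates to improve identification [2]. Since an approximator is valid only on a bounded domain, global designs switch to a robust law outside that domain [3].

For periodic disturbances that enter the uncertainty nonlinearly, Chen [4] used a Fourier expansion as an input of the network, and the idea was developed further in [5]. Wang, Li and He [1], whose paper is the starting point of this one, combined it with composite learning and switching. They sought accurate identification, global validity and fast finite-time tracking together.

With instantaneous state feedback, learning is not needed for prescribed accuracy, because approximation-free control achieves it without using periodicity [6]. A delay changes this. Bounds on the disturbance then no longer suffice even to keep the output bounded (Proposition 1 below). The controller has to predict the disturbance, and it has no robust law to fall back on when the state leaves the learned domain.

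Predictor feedback compensates long delays for known nonlinear plants [7], including globally Lipschitz strict-feedback plants [8]. Recent work treats unknown delays with neural approximations of the predictor [9], data-driven control of linear strict-feedback plants with delay [10], and fixed-time stabilization of nilpotent linear systems under unknown delays [11]. For unknown nonlinear functions, the classical results are limitations. The Lipschitz constant must be below $3/2+\sqrt2$ for scalar discrete-time plants [12], and its product with the sampling period is restricted under a zero-order hold [13]. Two questions remain: i) for which growth rates can a delayed controller learn a domain that contains the whole future trajectory; ii) what is the shortest time in which this can be done?

This paper answers both for the class in Section II, which has constant gains, known periods, exact delayed measurements and unconstrained input.

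1. Under an Osgood growth condition and a known uncertainty bound, a controller is constructed whose settling time is arbitrarily close to $T^*$. This time does not depend on the initial state, the accuracy or the size of the uncertainty (Theorem 1).
2. The Osgood condition is necessary and sufficient for global finite-time tracking, even when the uncertainty bound is unknown (Theorem 2).
3. A lower bound for all deterministic controllers shows that $T^*$ is exact in the limit of large uncertainty, for every order, delay and choice of periods (Theorem 3).

The proofs borrow predictor feedback [7], [8], high-gain scaling [14], Lipschitz interpolation [15], comparison of cooperative systems [16] and switching through a list of candidates [17].

*Notation:* $|\cdot|$ is the maximum norm, $B_r=\{|x|\le r\}$, $e_i$ is the $i$th unit vector and $s_+=\max\{s,0\}$. Write $\bar x_i=(x_1,\dots,x_i)$, with $|\bar x_0|=0$. Let $E_j=\{x\in\mathbb R^n:x_1=\dots=x_{j-1}=0\}$, so $E_1=\mathbb R^n$ and $E_{n+1}=\{0\}$. Vector inequalities are componentwise.

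## II. Problem Formulation and Lemmas

### A. Problem Formulation

Consider
$$\dot x_i=F_i(\bar x_i,p_i(t))+x_{i+1},\quad i=1,\dots,n,\qquad x_{n+1}=u,\qquad y=x_1. \tag{1}$$
The functions $F_i$ are unknown. Each $p_i$ is an unknown continuous vector signal with known period $T_i>0$. With $f_i(x,t)=F_i(\bar x_i,p_i(t))$ and the shift matrix $A$, system (1) reads $\dot x=Ax+e_nu+f(x,t)$.

Fix a known continuous nondecreasing function $\bar L:[0,\infty)\to[1,\infty)$, and let $\mu\ge1$.

**Assumption 1.** For all $r$, all $x,x'\in B_r$ and all $|t-t'|\le1$,
$$\begin{aligned}|f(0,t)|&\le\mu,\\ |f(x,t)-f(x',t)|&\le\mu\bar L(r)|x-x'|,\\ |f(x,t)-f(x,t')|&\le\mu(1+|x|)^\mu|t-t'|^{1/\mu}.\end{aligned}$$
The class of such plants is denoted by $\mathcal F_\mu$. It increases with $\mu$ and is invariant under time shifts.

**Assumption 2.** The reference $y_d$ is $C^1$, with $|y_d|\le\mu$ and $|\dot y_d|\le\mu$.

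Let $D>0$ be known. A controller is *admissible* if it is deterministic, produces locally bounded measurable inputs, and determines $u(t)$ from $y_d$ on $[0,t]$ and $x$ on $[0,t-D]$. In particular, it has no state information before time $D$. Closed-loop solutions are constructed in steps of length $D$ and are unique.

The control target is to keep all signals bounded and to achieve $|y-y_d|\le\varepsilon$ from the earliest possible time on, for every initial state. Define
$$P_1=\max_iT_i,\qquad P_j=\max_{i\ge j}T_i\lceil D/T_i\rceil\ \ (2\le j\le n),\qquad T^*=2D+\sum_{j=1}^nP_j. \tag{2}$$
The Osgood condition is
$$\int_1^\infty\frac{dr}{r\bar L(r)}=\infty. \tag{3}$$
It holds for $\bar L=1$ and $\bar L(r)=\ln(e+r)$, and fails for $\bar L(r)=\ln^2(e+r)$.

**Remark 1.** An input delay with zero initial actuator content is covered when the reference is known $D$ units ahead. Known nonzero constant gains reduce to (1) by rescaling. The state-dependent gains allowed in [1] are not covered.

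### B. Lemmas

Put $L(r)=1+\mu\bar L(r)$. On $B_r$, both $f$ and $Ax+f$ are $L(r)$-Lipschitz, and
$$|Ax+f(x,t)|\le L(r)(1+|x|),\qquad |f_i(x,t)|\le L(r)(1+|\bar x_i|).$$

**Lemma 1.** Suppose (3) holds.

(a) Solutions under locally bounded inputs exist for all time. For $u=0$, they are bounded on $[0,t]$ in terms of $|x(0)|$, $t$, $\mu$ and $\bar L$.

(b) For all $C,N\ge1$ there is $K$ with $(CL(2K))^N\le K$.

*Proof.* Part (a) follows by comparison with $\dot r=L(r)(1+r)+\sup|u|$, which has no finite escape by (3). If (b) failed, then $L(2K)>K^{1/N}/C$ for all $K$, and the integral in (3) would converge. ∎

For $1\le k\le n$, $\lambda\ge1$ and a scalar signal $\alpha$, set
$$z_k=x_k-\alpha,\qquad z_i=\lambda^{k-i}x_i\ \ (i>k),\qquad \kappa_{k,\lambda}(x,\alpha)=-\lambda^{n-k+1}\sum_{i=k}^n\binom{n-k+1}{i-k}z_i.$$

**Lemma 2.** There is $c=c(n)\ge1$ with the following property. On an interval starting at $0$, let $\dot x=Ax+e_nu+g(t)$, where $|g_i|\le M(1+|\bar x_i|)$ and
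$$M(1+|\bar x_{k-1}|+|\alpha|)+|\dot\alpha|+\lambda^{k-n}|u-\kappa_{k,\lambda}(x,\alpha)|\le Q.$$
If $\lambda\ge4cM$, then $|z(t)|\le ce^{-\lambda t/4}|z(0)|+4cQ/\lambda$.

*Proof.* For $i\ge k$ we have $|\bar x_i|\le|\bar x_{k-1}|+|\alpha|+\lambda^{i-k}|z|$. Hence $\dot z=\lambda H_kz+v$ with $|v|\le M|z|+Q$, where $H_k$ is the companion matrix of $(s+1)^{n-k+1}$. Choose $c$ with $\|e^{H_kt}\|\le ce^{-t/2}$ for all $k$. Variation of constants and Gronwall's inequality give the bound. ∎

A *model* is a field $g(x,t)$ that is globally Lipschitz in $x$ and piecewise constant in $t$, with $g_i$ depending only on $(\bar x_i,t)$.

An *excursion* to $a\in E_j$, with model $g$ and speed $Z$, is the input obtained by simulating $\dot\xi=A\xi+e_nu+g(\xi,t)$ from $\xi=0$ through the following steps. Step $r$ lasts $Y_r^{-5}$ and uses $\lambda=Y_r^6$, where $Y_1=Z$ and $Y_{r+1}=Y_r^{6n}$.

- For $k=j,\dots,n$ in turn, one step uses $u=\kappa_{k,\lambda}(\xi,a_k)$.
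- One step, called the *dwell*, uses $u=0$.
- For $k=j,\dots,n$ in turn, one step uses $u=\kappa_{k,\lambda}(\xi,0)$.

**Lemma 3.** Let $N=(6n)^{2n+1}$. There is $Z_0=Z_0(n)\ge1$ such that the following holds whenever $Z\ge Z_0$, $|a|\le Z$ and $|g_i(x,t)|\le Z(1+|\bar x_i|)$. The excursion lasts at most $1/Z$, and throughout it
$$|\xi|\le Z^N,\qquad |\bar\xi_j|\le3c(1+|a|). \tag{4}$$
Moreover, $|\xi-a|\le1/Z$ during the dwell, and $|\xi|\le1/Z$ at the end.

*Proof.* All estimates below hold for $Z_0$ large in terms of $n$. Consider a step with $Y=Y_r$ that starts, at local time $0$, with $|\xi|\le Y$.

Suppose the step steers $\xi_k$ to $\alpha$. Then $|z(0)|\le\max\{|\xi_k(0)-\alpha|,Y^{-5}\}\le2Y$. As long as $|\bar\xi_{k-1}|\le2Y$, Lemma 2 with $M=Y$ and $Q=4Y^2$ gives
$$|z(t)|\le ce^{-Y^6t/4}|z(0)|+16cY^{-4}. \tag{5}$$
Thus $|\xi_k|\le4cY$, and $\bar\xi_{k-1}$ has speed at most $Y^3$. It moves by at most $Y^{-2}$, so (5) holds throughout the step. Consequently $|\xi|\le Y^{6n}=Y_{r+1}$ and $|\xi_k-\alpha|\le c|\xi_k(0)-\alpha|+1$. At the end of the step, $|\xi_k-\alpha|\le Y^{-2}$.

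In the dwell, the same speed estimate shows that all of $\xi$ moves by at most $Y^{-2}$.

There are at most $2n+1$ steps, and $(2n+1)Z^{-2}\le1/Z$. Adding the durations and the errors proves the claims. ∎

The second bound in (4) does not depend on the speed. The design rests on this fact.

**Lemma 4.** Let $\dot x^\pm=h^\pm(x^\pm,t)$ have the same initial state. Suppose $h^+\ge h^-$, and $h^+$ is globally Lipschitz and nondecreasing in each state coordinate. Then $x^+\ge x^-$.

*Proof.* The function $w=\max_l(x_l^--x_l^+)_+$ satisfies $w(t)\le C\int_0^tw$, where $C$ is the Lipschitz constant. Hence $w=0$. ∎

## III. Main Results

### A. Probing-based global learning control law

Moving $x_j$ a long way in a short time requires a very large $x_{j+1}$. An unknown dependence of $f$ on $x_{j+1}$ then leaves an error proportional to the distance travelled, however fast the motion is. That dependence must be learned first. The controller therefore explores $E_n,E_{n-1},\dots,E_1$ in this order.

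Assume (3), and fix $\mu$, $\varepsilon\in(0,1]$ and $\tau>0$.

**Schedule.** Put $\tau_0=\tau/n$, $S_j=\max_{i\ge j}T_i$ and
$$t_n=D,\qquad t_{j-1}=t_j+P_j+\tau_0\ \ (j\ge2),\qquad t_0=t_1+P_1+D.$$
Then $t_0+\tau_0=T^*+\tau$. *Round $j$* occupies $[t_j,t_j+S_j]$. The rounds are disjoint because $S_j\le P_j$.

Let $x^0$ be the free motion, that is, the solution from $x(0)$ with $u=0$. At time $D$ the controller knows $x(0)$. It uses Lemma 1(a) to choose $U\ge2$ with $|x^0|\le U-1$ on $[0,t_0]$.

**Tracking parameters.** Choose $C_0\ge3c(U+\mu)$ with
$$c(U+\mu)e^{-C_0\tau_0/4}+16c\mu/C_0\le\varepsilon. \tag{6}$$
By Lemma 1(b), choose $K_0$ such that $\Lambda_0=L(2K_0)$ and $\lambda_0=C_0\Lambda_0$ satisfy $\lambda_0^n\le K_0$. Then choose $\gamma>0$ with
$$15\Lambda_0\gamma\le\varepsilon,\qquad 30D\Lambda_0\gamma\,e^{2(1+\Lambda_0)D}\le2^{-n}/\lambda_0. \tag{7}$$

**Probing parameters.** These are chosen in the order $j=1,\dots,n$, opposite to the order of execution. Take a finite $\gamma$-dense subset $\mathcal G_j$ of $E_j\cap B_{K_{j-1}+U}$. Divide round $j$ into equal cells of length $h_j\le\tau_0$, with
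$$h_jUL(U)\le\gamma,\qquad \mu(1+2K_{j-1})^\mu(2h_j)^{1/\mu}\le\gamma. \tag{8}$$
Let $J_j$ be the number of cells times the number of points in $\mathcal G_j$, and set
$$Q_j=5U+6c(1+K_{j-1}+U),\qquad C_j=\frac{nZ_0J_j(Q_j+1)e^{L(U)t_0}}{\gamma h_j}. \tag{9}$$
The number $C_j$ does not involve $K_j$. Lemma 1(b) therefore provides $K_j$ such that
$$\Lambda_j=L(2K_j),\qquad Z_j=C_j\Lambda_j,\qquad Z_j^N\le K_j. \tag{10}$$
All the radii $K_0,\dots,K_n$ are at least $2U$.

**Probing law.** In each cell of round $j$, apply to the plant, in open loop, one excursion to each $a\in\mathcal G_j$. Use speed $Z_j$ and the model $g^j$ defined below. The excursions fit in the cell because $J_j/Z_j\le h_j$. At all other times before $t_0$, set $u=0$.

**Learning law.** For the dwell $[t',t'']$ of the excursion to $a$, record
$$x^a=x(t'),\qquad v^a=\frac{x(t'')-x(t')}{t''-t'}-Ax(t').$$
The cell of round $j$ that ends at time $s$ yields the interpolants
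$$\phi_i^s(x)=\min_{a\in\mathcal G_j}\big\{v_i^a+\Lambda_{j-1}|\bar x_i-\bar x_i^a|\big\}. \tag{11}$$

Start with $g^n=0$. For $i<j$, set $g_i^{j-1}=0$. For $i\ge j$, set $g_i^{j-1}(\cdot,t)=\phi_i^s$, where $s$ is the last cell endpoint of round $j$ that lies within $h_j$ of $t$ modulo $T_i$. When $j\ge2$, only endpoints $s\le t-D$ are eligible.

Such an endpoint exists. For $j=1$ this follows from $S_1\ge T_i$. For $j\ge2$ and $t\ge t_{j-1}$, the time $\tilde t=t-T_i\lceil D/T_i\rceil$ lies in $[t_j+\tau_0,\,t-D]$. If $\tilde t$ belongs to round $j$, the last endpoint not exceeding it qualifies. Otherwise the whole round is eligible, and it covers a full period $T_i$.

**Tracking law.** Let $s_k=t_0+kD$ for $k\ge0$. On $[s_k,s_{k+1})$ apply
$$u=\kappa_{1,\lambda_0}(\hat x,y_d),\qquad \dot{\hat x}=A\hat x+e_nu+g^0(\hat x,t),\qquad \hat x(s_k-D)=x(s_k-D). \tag{12}$$
On $[s_k-D,s_k]$, this simulation uses the input already applied. Round 1 ends at $t_0-D$, so $g^0$ is available at $t_0$. The controller is therefore admissible.

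**Remark 2.** The design is meant to establish what feedback can achieve. Its probing inputs, transient states and sampling rates can be enormous. Its bursts of samples and rapidly varying inputs are unavailable in the settings of [12], [13], so it does not conflict with those results.

### B. Stability analysis

**Theorem 1.** Suppose that Assumptions 1 and 2 hold with known $\mu$, and that (3) holds. For every $\varepsilon\in(0,1]$, $\tau>0$ and initial state, the controller of Section III-A gives:

(i) bounded state, input and predictor state;

(ii) $|y(t)-y_d(t)|\le\varepsilon$ for all $t\ge T^*+\tau$;

(iii) $|g^0(x,t)-f(x,t)|\le\varepsilon$ for all $t$ and all $x\in B_{K_0}$, and $x(t)\in B_{K_0}$ for all $t\ge t_0-D$.

*Proof.* We show by descending induction that, during round $j$,
$$|g^j(x,t)-f(x,t)|\le3\Lambda_jU\qquad\text{for }x\in E_{j+1}\cap B_{K_j}. \tag{13}$$
For components $i\le j$ this is immediate, since $g_i^j=0$ and $|f_i|\le\mu$ on $E_{j+1}$. In particular, (13) holds for $j=n$.

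*Step 1: probing leaves almost no trace.* Suppose (13) holds for rounds $n,\dots,j$. The model $g^j$ is $\Lambda_j$-Lipschitz, so (13) at $x=0$ gives $|g_i^j|\le4\Lambda_jU(1+|\bar x_i|)$. By (9) and (10), Lemma 3 applies to every excursion of these rounds.

Let $\xi$ be the simulated state during excursions and zero otherwise. Put $\chi=x-x^0-\xi$. We estimate $\chi$ as long as $|\chi|\le1$, which implies $|x-\xi|\le U$.

Outside excursions, $x,x^0\in B_U$, so $|\dot\chi|\le L(U)|\chi|$. During an excursion of round $j$, we have $\xi\in B_{K_j}$, $x\in B_{2K_j}$ and
$$\dot\chi=\big[A(x-\xi)+f(x,t)-f(\xi,t)\big]-\big[Ax^0+f(x^0,t)\big]+\big[f(\xi,t)-g^j(\xi,t)\big].$$
Each of the first two brackets is at most $\Lambda_jU$. For the third, compare $\xi$ with its coordinate projection onto $E_{j+1}$. By (13), this bracket is at most $3\Lambda_jU+2\Lambda_j|\bar\xi_j|$. Hence (4) gives $|\dot\chi|\le\Lambda_jQ_j$.

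The excursion lasts at most $1/Z_j$, and resetting $\xi$ at its end changes $\chi$ by at most $1/Z_j$. It therefore contributes at most $(Q_j+1)/C_j$. The same estimate applies in the earlier rounds. Gronwall's inequality and (9) yield
$$|\chi(t)|\le e^{L(U)t_0}\sum_{l=j}^n\frac{J_l(Q_l+1)}{C_l}\le\gamma. \tag{14}$$
Since $\gamma<1$, the condition $|\chi|\le1$ persists, and (14) holds up to time $t_{j-1}$.

*Step 2: the next model is accurate.* Consider the cell of round $j$ ending at $s$, and write $\Lambda=\Lambda_{j-1}$. During the dwell at $a$, Lemma 3, (8) and (14) give
$$|x-x^0(s)-a|\le3\gamma.$$
Thus the state stays in $B_{2K_{j-1}}$ and within $6\gamma$ of $x^a$. The reading $v^a$ is the mean of $Ax+f$ over the dwell, minus $Ax^a$. By (8),
$$|v^a-f(x^a,t)|\le7\Lambda\gamma\qquad\text{whenever }|t-s|\le h_j.$$
For such $t$ and $x\in B_{K_{j-1}}$, each term of the minimum in (11) is at least $f_i(x,t)-7\Lambda\gamma$. It is at most $f_i(x,t)+7\Lambda\gamma+2\Lambda|x-x^a|$. Therefore
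$$|\phi_i^s(x)-f_i(x,t)|\le\Lambda\Big(7\gamma+2\min_a|x-x^a|\Big). \tag{15}$$
By periodicity, (15) also holds when $t$ is within $h_j$ of $s$ modulo $T_i$.

If $j\ge2$ and $x\in E_j\cap B_{K_{j-1}}$, take $a$ within $\gamma$ of $x$. Then $|x-x^a|\le U+4\gamma$. Since $15\gamma\le1$, (15) gives (13) for $j-1$. This completes the induction.

If $j=1$ and $x\in B_{K_0}$, take $a$ within $\gamma$ of $x-x^0(s)$. Then $|x-x^a|\le4\gamma$, so
$$|g^0(x,t)-f(x,t)|\le15\Lambda_0\gamma\le\varepsilon\qquad(x\in B_{K_0},\text{ all }t). \tag{16}$$

*Step 3: the state stays in the learned domain.* By (14), $|x|\le U$ on $[t_0-D,t_0]$. As long as $x$ remains in $B_{K_0}$, (16) gives
$$\Big|\frac{d}{dt}(\hat x-x)\Big|\le(1+\Lambda_0)|\hat x-x|+15\Lambda_0\gamma .$$
Each simulation lasts $2D$, so (7) gives $|\hat x-x|\le2^{-n}/\lambda_0$. It follows that $\lambda_0^{1-n}|u-\kappa_{1,\lambda_0}(x,y_d)|\le1$.

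Apply Lemma 2 with $k=1$, $\alpha=y_d$, $M=\Lambda_0$ and $Q=4\mu\Lambda_0$:
$$|z(t)|\le c(U+\mu)e^{-C_0(t-t_0)/4}+16c\mu/C_0. \tag{17}$$
Consequently
$$|x|\le\mu+\lambda_0^{n-1}\big(c(U+\mu)+1\big)<\lambda_0^n\le K_0.$$
The state never reaches the boundary of $B_{K_0}$, so these estimates hold for all $t\ge t_0$. This proves (i) and (iii). Since $z_1=y-y_d$, (6) and (17) prove (ii). ∎

**Theorem 2.** If (3) holds, then for each $\varepsilon>0$ there is one admissible controller, independent of $\mu$, with the following property. Whenever Assumptions 1 and 2 hold for some $\mu$, the state and input are bounded, and $|y-y_d|\le\varepsilon$ after a finite time, for every initial state.

If (3) fails, then under every admissible controller some plant in $\mathcal F_1$ has a solution with finite escape time.

*Proof.* Assume (3) and, without loss of generality, $\varepsilon\le1$. Run the design with trial values $\mu=1,2,\dots$, resetting the time origin for each trial. At each instant $s_k$, inspect the available state record. Abandon the trial if it shows $|x|>K_0$ after $t_0$, or $|y-y_d|>\varepsilon$ after $t_0+\tau_0$.

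Even an incorrect trial produces a locally bounded input, because it simulates linear feedback on Lipschitz models. Solutions therefore exist by Lemma 1(a). By Theorem 1, no trial with a sufficiently large value is abandoned. Hence there is a last trial.

In the last trial, $x$ is bounded and the accuracy is eventually met. The difference $f-g^0$ is bounded along the trajectory. The Gronwall estimate of Step 3 then bounds $\hat x$, and hence $u$.

Now suppose (3) fails. Take $f=\Phi(x_n)e_n$ with $\Phi(r)=\int_0^r\bar L(|s|)\,ds$. This plant lies in $\mathcal F_1$. Since $\Phi(r)\ge(r/2)\bar L(r/2)$ for $r>0$, the integral $\int^\infty dr/\Phi(r)$ converges. The input on $[0,D/2]$ is bounded and independent of $x(0)$. For large $x_n(0)$ we thus have $\dot x_n\ge\Phi(x_n)/2$, and the solution escapes before time $D/2$. ∎

### C. Optimality analysis

**Theorem 3.** There are constants $C$ and $\mu_0$, depending only on $n$, $D$ and the periods, with the following property. Let $\mu\ge\mu_0$, $\varepsilon>0$ and $y_d=0$. For every admissible controller, there are a globally Lipschitz plant in $\mathcal F_\mu$ and an initial state such that
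$$|y(t)|>\varepsilon\qquad\text{for some }t\ge T^*-C\mu^{-1/(n+2)}.$$

*Proof.* We construct finitely many plants indexed by signs. Each sign affects the state before the controller can react to it.

*Step 1: the plants.* For each $m=1,\dots,n$, choose a channel $i_m\ge m$ that attains $P_m$ in (2), and put $\Theta_m=T_{i_m}$. Then $P_m$ is a multiple of $\Theta_m$, and $P_m-\Theta_m<D$.

Let $\beta\in(0,1]$, $\nu=\beta^{-2}$ and $\Gamma=12\,n!\,\beta^{-n}$. For all sufficiently small $\beta$,
$$3\beta<\min_m\{\Theta_m,\ D-P_m+\Theta_m\},\qquad \frac{e^{\nu\beta}-1}{\nu\beta}\ge3\nu^{n-1}. \tag{18}$$
Put $I_k=[k\beta,(k+1)\beta]$ and
$$k_n=\lfloor D/\beta\rfloor-1,\qquad k_{m-1}=k_m+\lfloor P_m/\beta\rfloor-1.$$
*Block $m$* consists of the indices $k_m\le k<k_{m-1}$. These satisfy
$$(k+2)\beta\le k_m\beta+P_m. \tag{19}$$

For $k$ in block $m$, take the trapezoid that equals $1$ on $I_k$ and vanishes outside $((k-1)\beta,(k+2)\beta)$. Let $\omega_k$ be its $\Theta_m$-periodic extension. For thresholds $R_m\ge0$, define
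$$\psi_m^+(x)=\sum_{l\le m}(x_l-R_m)_+,\qquad \psi_m^-(x)=-\sum_{l\le m}(-x_l-R_m)_+.$$
Both functions are nondecreasing in every coordinate and vanish when $|\bar x_m|\le R_m$. For a vector of signs $\sigma=(\sigma_k)$, set
$$f^\sigma(x,t)=\nu x_ne_n+\Gamma\sum_{m=1}^n\ \sum_{k=k_m}^{k_{m-1}-1}\omega_k(t)\,\psi_m^{\sigma_k}(x)\,e_{i_m}. \tag{20}$$

This plant has the form (1), with $p_i$ the vector of the $\omega_k$ that occur in channel $i$. The double sum has at most $T^*/\beta$ terms, and each $\omega_k$ is $\beta^{-1}$-Lipschitz. Hence, whatever the thresholds, $f^\sigma\in\mathcal F_\mu$ if $\mu\ge C'\beta^{-n-2}$, where $C'=1+12n\,n!\,T^*$. We take $\beta=(C'/\mu)^{1/(n+2)}$, which satisfies (18) for $\mu\ge\mu_0$.

Fix the controller and $x(0)=\rho(1,\nu,\dots,\nu^{n-1})$, with $\rho>0$ chosen below. Let $x^\sigma$ be the closed-loop trajectory, and put
$$X_m(k)=\max_\sigma\max_{[0,k\beta]}|\bar x_m^\sigma|,\qquad V_k=\max_\sigma\frac1\beta\int_{I_k}|x_1^\sigma|\,dt .$$

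Add the blocks to (20) in the order $n,\dots,1$. When adding block $m$, let $R_m$ be the value of $X_m(k_m)$ for the plants built so far. The new terms vanish along their trajectories on $[0,k_m\beta]$, so the trajectories do not change there. Thus $R_m=X_m(k_m)$ also for the completed plants, and block $m$ is inactive up to time $k_m\beta$.

*Step 2: changing one sign.* For $k$ in block $m$, let
$$W_k=\max_\sigma\int_{I_k}\sum_{l\le m}(|x_l^\sigma|-R_m)_+\,dt.$$
Take a maximizing $\sigma$. Let $x^+$ and $x^-$ be the trajectories with $\sigma_k=+$ and $\sigma_k=-$, all other signs being fixed. One of them is $x^\sigma$.

By (19), the copies of the trapezoid shifted back by $P_m$ or more end by time $k_m\beta$, while block $m$ is inactive. The next copy starts at $(k-1)\beta-P_m+\Theta_m$. The two trajectories cannot differ before then. Their inputs therefore agree up to
$$\theta_k=(k-1)\beta-P_m+\Theta_m+D\ \ge\ (k+2)\beta .$$

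By Lemma 4, $\Delta=x^+-x^-\ge0$ on $[0,\theta_k]$. Monotonicity of (20) then gives $\dot\Delta_n\ge0$, and $\dot\Delta_l\ge\Delta_{l+1}\ge0$ for $l<n$. On $I_k$,
$$\dot\Delta_{i_m}\ge\Gamma\big(\psi_m^+(x^+)-\psi_m^-(x^-)\big)\ge\Gamma\sum_{l\le m}(|x_l^\sigma|-R_m)_+.$$
Repeated integration yields $\Delta_1((k+1)\beta+s)\ge\Gamma W_ks^{n-1}/(n-1)!$ for $0\le s\le\beta$. The mean of $\Delta_1$ over $I_{k+1}$ is thus at least $12W_k/\beta$. Since $\Delta_1$ is nondecreasing,
$$V_{k+1}\ge6W_k/\beta,\qquad \Delta_1(\theta_k)\ge12W_k/\beta. \tag{21}$$

*Step 3: the initial state.* The input before time $D$ depends on neither $\rho$ nor $\sigma$. With only the linear term of (20), the trajectory on $[0,D]$ is $e^{\nu t}x(0)+O(1)$, where $O(1)$ is independent of $\rho$. By Lemma 4, the trajectory with all signs positive dominates it there. Since $(k_n+1)\beta\le D$, (18) gives
$$R_n\le\rho\nu^{n-1}e^{\nu k_n\beta}+O(1),\qquad V_{k_n}\ge3\rho\nu^{n-1}e^{\nu k_n\beta}-O(1).$$
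Choose $\rho$ so large that $R_n\le V_{k_n}/2$ and $V_{k_n}>\varepsilon$.

*Step 4: induction over the indices.* We claim that, for every $k$ in block $m$,
$$R_m\le V_k/2,\qquad X_{m-1}(k)\le V_k/2. \tag{22}$$
At the first index of a block, the second inequality follows from the first, because $X_{m-1}(k_m)\le R_m$. Step 3 therefore starts the induction.

Assume (22). Then $W_k\ge\beta(V_k-R_m)\ge\beta V_k/2$, and (21) gives $V_{k+1}\ge3V_k$.

On $I_k$, the blocks below $m$ are inactive, and all other terms of (20) act in channels at least $m$. Hence $\dot x_l^\sigma=x_{l+1}^\sigma$ for $l<m$, and
$$X_{m-1}(k+1)\le X_{m-1}(k)+\beta R_m+W_k\le V_k+\frac{V_{k+1}}6\le\frac{V_{k+1}}2 .$$
This propagates (22) within the block. At the end of a block $m\ge2$, it gives $R_{m-1}=X_{m-1}(k_{m-1})\le V_{k_{m-1}}/2$, which starts the next block.

Finally, take $k=k_0-1$, the last index of block 1. By (21) and (22), $\Delta_1(\theta_k)\ge6V_k>6\varepsilon$. One of the two plants thus has $|y(\theta_k)|>\varepsilon$. Since $P_1=\Theta_1$,
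$$\theta_k=(k_0-2)\beta+D\ge T^*-(2n+4)\beta.$$
This proves the theorem with $C=(2n+4)(C')^{1/(n+2)}$. ∎

**Remark 3.** Let $T_{\rm opt}(\mu,\varepsilon)$ be the infimum of the settling times that an admissible controller can guarantee for all initial states under Assumptions 1 and 2. If (3) holds and $\mu\ge\mu_0$, Theorems 1 and 3 give
$$T^*-C\mu^{-1/(n+2)}\le T_{\rm opt}(\mu,\varepsilon)\le T^*\qquad\text{for every }\varepsilon>0 .$$
Thus $T^*=\sup_\mu T_{\rm opt}(\mu,\varepsilon)$. For a fixed $\mu$, a shorter time is not excluded.

The sign argument also shows that some predictability of the disturbance is indispensable.

**Proposition 1.** For every $n$ and $D>0$ there is $\Gamma$ such that no admissible controller keeps the output of the known plant
$$y^{(n)}=\Gamma\big(p^+(t)\,y_+-p^-(t)\,(-y)_+\big)+u$$
bounded for all initial states and all $C^1$ signals with $0\le p^\pm\le1$ and $|\dot p^\pm|\le2\pi/D$.

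*Proof.* Let $\beta=D/2$ and $\omega(t)=\sin^2(\pi t/\beta)$. On $I_k=[k\beta,(k+1)\beta]$, set $p^{\sigma_k}=\omega$ and $p^{-\sigma_k}=0$. Given $\sigma_0,\dots,\sigma_{k-1}$, let $y^k$ be the closed-loop output with both disturbances switched off after $k\beta$. Put $V_k=\int_{I_k}\omega|y^k|$. At least one of the initial states $0$ and $e_1$ gives $V_0>0$.

The input up to $(k+2)\beta$ does not depend on the disturbances after $k\beta$. The two candidates $y^\pm$ for $y^{k+1}$ therefore satisfy $y^-\le y^k\le y^+$ up to that time. Integration gives
$$(y^+-y^-)((k+1)\beta+s)\ge\Gamma V_ks^{n-1}/(n-1)!\qquad(0\le s\le\beta).$$
For $\Gamma$ large in terms of $n$ and $D$, one choice of $\sigma_k$ gives $V_{k+1}\ge2V_k$. Make this choice for every $k$. On $I_k$, the resulting output $y$ differs from $y^k$ by at most $\Gamma\beta^n\sup|y|$. Since $V_k\to\infty$, $y$ is unbounded. ∎

## IV. Illustrative Examples

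The values below are evaluations of (2), not simulation results.

The example in [1], [5] becomes, after scaling the input,
$$\dot x_1=x_2,\qquad \dot x_2=2.5x_2|\cos t|-19.6\sin x_1+u,\qquad y_d=\sin t.$$
It satisfies Assumptions 1 and 2 with $\bar L=1$, $\mu=23$ and $T_1=T_2=\pi$. Theorem 1 applies for every delay, with
$$T^*=2D+\pi+\pi\lceil D/\pi\rceil .$$
For $D=1$ this is $2+2\pi$. It equals $4\pi$ at $D=\pi$ and exceeds $5\pi$ as soon as $D>\pi$. The jump occurs because a measurement taken at one phase then arrives just too late for the next occurrence of that phase.

The position of a disturbance in the chain also matters. For $n=3$ and $D=1$, the periods $(T_1,T_2,T_3)=(3,0.5,0.9)$ give $T^*=8.6$, whereas $(0.9,0.5,3)$ give $T^*=11$. A long period in the first channel is paid for once. In the last channel it is paid for in every round.

## V. Conclusion

For strict-feedback systems with constant gains, unconstrained input, exact delayed state measurements and nonlinearly periodic disturbances of known periods, global tracking to any accuracy under Assumptions 1 and 2 is possible exactly when the Osgood condition holds. When the uncertainty bound is known, the optimal settling time is at most $T^*$ and tends to $T^*$ as the bound grows. The time $T^*$ is approached by $n$ rounds of probing, after which the state never leaves the learned domain. State-dependent gains, unknown periods and input constraints are not addressed.
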